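\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\allowdisplaybreaks

\begin{document}

\title{The Strong Mixing Threshold For Markov Chains On Trees\\ And A Bernstein Inequality Without Mixing Rates}
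\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Markov chains with bounded transition densities on a tree of bounded degree are strongly mixing, where mixing refers to arbitrary distant sets of nodes. They are exactly the chains which are uniformly non-reconstructible and lie strictly below the Kesten--Stigum bound. Their mixing coefficients decay exponentially, and we identify the exponent. We also prove the classical Bernstein inequality, with no logarithmic loss and no condition on the mixing rate, for every strongly mixing field on such a tree whose law is dominated across each edge by a fixed multiple of the product of its two marginals. This part needs no Markov property. For strongly mixing chains which satisfy one more boundedness condition, automatic for stationary chains with finitely many states, we obtain the inequalities of McDiarmid and Talagrand as well.
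\end{abstract}

\vspace{0.5cm}

For independent centered summands which are bounded by $b$ and whose variances add up to $\sigma^2$, Bernstein's inequality bounds the probability of a deviation $\epsilon$ by $2\exp\{-c\,\epsilon^2/(\sigma^2+b\epsilon)\}$. Versions for strongly mixing data, such as those of \cite{MPR} for time series and of \cite{VKF} for lattices, assume a mixing rate and give a weaker exponent. \cite{Krebs} took up the problem for the tree in which each node has $A\ge2$ children and for graphs built on this tree, with nested simulations as one motivation. For the average over the first $L$ generations he obtains the bound $c_1\exp\{-c_2\epsilon L/\log L\}$, whereas independent data give an exponent of order $\epsilon^2A^L$. His hypothesis requires $\alpha(n)\le A^{-n/2+o(n)}$, where $\alpha(n)$ measures the dependence between two sets of nodes of any size and shape at distance at least $n$. This leaves two questions. When are tree-indexed Markov chains, the natural models of nested simulations, strongly mixing in this sense? And when does strong mixing give the inequalities known for independent data?

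We answer the first question for all Markov chains with bounded transition densities on trees of bounded degree. The state spaces are general, the kernels may depend on the node and transitions may be forbidden. Such a chain is strongly mixing if and only if it is uniformly non-reconstructible and a number $r$, computed from the correlations of pairs of nodes, is less than one. In that case $\alpha(n)^{1/n}\to r$ (Theorem~\ref{Threshold}). For a stationary, irreducible and aperiodic chain with finitely many states on the $A$-ary tree, whose second eigenvalue has modulus $\lambda$, the result is a dichotomy (Corollary~\ref{Dichotomy}):
\[
\begin{cases}
\ \alpha(n)^{1/n}\to\sqrt A\,\lambda & \text{if the chain is non-reconstructible and } A\lambda^2<1,\\
\ \alpha(n)=1/4\ \text{ for all } n\ge 1 & \text{otherwise.}
\end{cases}
\]
In particular, such a chain cannot mix at a super-exponential rate unless $\lambda=0$.

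As to the second question, no mixing rate is needed if the dependence across each single edge is bounded. Under this condition, and without Markov property or stationarity, one small mixing coefficient implies the classical Bernstein inequality (Theorem~\ref{Bernstein}). The condition cannot be omitted. For strongly mixing chains which are regular in the sense of Definition~\ref{DefChain} we also prove the bounded differences inequality and the inequality of \cite{Talagrand} for suprema of empirical processes (Theorem~\ref{Concentration}).

Deviation inequalities for sums along uniformly ergodic chains on the binary tree are given by \cite{BDG} and \cite{BHO}. \cite{Shriver} treats Lipschitz functions under a contraction condition on the kernels. \cite{Peyre} bounds correlations between large sets in terms of conditional correlations of pairs. The closest earlier work concerns the Glauber dynamics of finite spin systems on regular trees. \cite{BKMP} deduce the decay of point-to-set correlations from a spectral gap. \cite{MSW} characterize the spectral gap and the logarithmic Sobolev inequality by point-to-set conditions, see also \cite{BCSV}. \cite{SZ} prove rapid mixing for non-reconstructible systems below the Kesten--Stigum bound which satisfy a connectivity condition. For the systems of these papers, the implications from (2) to (3) and (4) in Theorem~\ref{Threshold} are thus essentially known, and we follow the scheme of Martinelli, Sinclair and Weitz for them. To our knowledge, the equivalence with strong mixing, the exact exponent, the present generality and Theorem~\ref{Bernstein} are new. Other borrowed arguments are credited where they occur.

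Section~\ref{Introduction} fixes the setting. The Bernstein inequality is proved in Section~\ref{SecBernstein}. Section~\ref{SecMarkov} uses it to characterize strong mixing and then derives the concentration inequalities. Appendix~\ref{Appendix} lists the standard inequalities that we use.

\section{Introduction}\label{Introduction}

Let $T$ be a tree with node set $V$, root $o$ and graph metric $d$, in which every node has at most $A$ children. We write $v^-$ for the parent of $v$ and $T_v$ for the set consisting of $v$ and its descendants. We put
\[
L_k(v)\coloneqq\{w\in T_v: d(v,w)=k\},\qquad B_k(v)\coloneqq L_0(v)\cup\dots\cup L_{k-1}(v).
\]
Each node lies in at most $k$ of the \emph{blocks} $B_k(v)$, $v\in V$. A set of nodes is \emph{ancestral} if it contains the parent of each of its elements other than $o$.

Let $X=\{X_v:v\in V\}$ be a random field with values in standard Borel spaces. Let $\pi_v$ be the law of $X_v$ and let $\cF(I)$ be generated by $X_I\coloneqq(X_v)_{v\in I}$. A function of $X$ is \emph{local} if it depends on finitely many coordinates. We define
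\[
\alpha(n)\coloneqq\sup_{d(I,J)\ge n}\ \sup_{\substack{F\in\cF(I)\\ F'\in\cF(J)}}|\p(F\cap F')-\p(F)\p(F')|,
\qquad
\rho(n)\coloneqq\sup_{d(I,J)\ge n}\rho(I,J).
\]
Here $\rho(I,J)$ is the maximal correlation, the supremum of $\Cov(f,g)$ over $\cF(I)$-measurable $f$ and $\cF(J)$-measurable $g$ of variance at most one. By martingale convergence it suffices to consider finite $I,J$ and bounded $f,g$. We have $4\alpha(n)\le\rho(n)\le1$. The field is \emph{strongly mixing} if $\alpha(n)\to0$.

\begin{definition}[Bounded cuts]\label{DefCuts}
The field has bounded cuts, with constant $K\ge1$, if
\[
\p(F\cap F')\le K\,\p(F)\,\p(F')\quad\text{for all } v\in V,\ F\in\cF(T_v),\ F'\in\cF(V\setminus T_v).
\]
\end{definition}

This is the tree version of the condition $\psi^*(1)<\infty$ for sequences, compare \cite{Bradley05}. The constant may be large and no decay is required. The condition passes to fields of the form $\{f_v(X_v)\}$.

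\begin{definition}[Markov chains]\label{DefChain}
The field is a Markov chain if there are kernels $P_v$ such that $X_U$ has the law $\prod_{v\in U}P_v(x_{v^-},dx_v)$ for each finite ancestral set $U$, where $P_o\coloneqq\pi_o$. The chain has \emph{bounded densities} if, for some $K$ and all $v$,
\[
P_v(x,dy)=q_v(x,y)\,\pi_v(dy)\quad\text{with }q_v\le K .
\]
It is \emph{regular} if, in addition, $\p(X_v\in\cdot\mid\cF(V\setminus\{v\}))\le K P_v(X_{v^-},\cdot)$ a.s.\ for all $v$.
\end{definition}

For a Markov chain, $X_I$ and $X_J$ are conditionally independent given $X_U$ whenever $U$ separates $I$ from $J$. Bounded densities imply bounded cuts, since for $F\in\cF(T_v)$
\[
\p(F\mid\cF(V\setminus T_v))=\int\p(F\mid X_v=y)\,P_v(X_{v^-},dy)\le K\,\p(F).
\]
A chain with finitely many states is regular if its nonzero marginal and transition probabilities are bounded away from zero. This includes every stationary chain with finitely many states. A chain is also regular if the densities $q_v$ are uniformly bounded above and away from zero.

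\begin{definition}[Reconstruction and the Kesten--Stigum number]
For a Markov chain let $\tau_k$ be the supremum over $v$ of the total variation distance between the law of $(X_v,X_{L_k(v)})$ and the product of its two marginals. The chain is (uniformly) \emph{non-reconstructible} if $\tau_k\to0$. With $\rho_{vw}\coloneqq\rho(\{v\},\{w\})$ we put
\[
e_n\coloneqq\sup_{v}\sum_{w\in L_n(v)}\rho_{vw}^2,\qquad r\coloneqq\lim_{n\to\infty}e_n^{1/(2n)}=\inf_{n\ge1}e_n^{1/(2n)}.
\]
\end{definition}

The number $\rho_{vw}$ is the norm of the operator $P_{vw}f(x)\coloneqq\E[f(X_w)\mid X_v=x]$ on centered square integrable functions. Hence $e_{m+n}\le e_me_n$, which justifies the definition of $r$. For a stationary finite chain on the $A$-ary tree we have $r=\sqrt A\lambda$, so $r=1$ is the threshold of \cite{KS}.

The following example explains why some assumption besides mixing is needed.

\begin{proposition}
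On the $A$-ary tree, $A\ge2$, there is a field of symmetric signs with $\alpha(n)=O(e^{-n^2/4})$ such that for each $L$ some block $B_L(v)$ carries only plus signs with probability at least $e^{-L^2}/2$.
\end{proposition}
\begin{proof}
Choose disjoint blocks $B_L(v_L)$, $L\ge1$, and start from independent signs. Independently for each $L$, with probability $e^{-L^2}$, copy the sign of $v_L$ to its whole block. If this is done only for $L\le n/2$, then sets at distance at least $n$ are independent, and the law changes by at most $\delta\coloneqq\sum_{L>n/2}e^{-L^2}$ in total variation. Thus $\alpha(n)\le3\delta$.
\end{proof}

We shall use one geometric fact.

\begin{lemma}\label{Bags}
Let $n\ge1$. There is a partition of $V$ into \emph{bags} of at most $nA^{2n}$ nodes with the following properties. The bags form a rooted tree in which each bag has at most $A^n$ children. Nodes at distance at most $n$ lie in equal or adjacent bags. Nodes in equal or adjacent bags are at distance at most $6n$.
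\end{lemma}
\begin{proof}
Let band $j$ consist of the generations $jn,\dots,(j+1)n-1$. Band $0$ is the root bag. For $j\ge1$, two nodes of band $j$ share a bag if they have the same ancestor in generation $(j-1)n$. The parent of this bag is the bag containing that ancestor. Suppose that $d(u,w)\le n$ and that the deeper node $w$ is in band $j\ge 1$. Then $u$ and $w$ have the same ancestor in generation $(j-1)n$, so $u$ lies in the bag of $w$ or in its parent. The bounds on sizes and distances follow from the construction.
\end{proof}

\section{A Bernstein inequality for fields with bounded cuts}\label{SecBernstein}

We first iterate Definition~\ref{DefCuts}.

\begin{lemma}\label{Product}
Let $X$ have bounded cuts. Let $V$ be partitioned into connected sets $V_1,\dots,V_N$ and let $Y_i\ge0$ be $\cF(V_i)$-measurable. Then $\E\prod_iY_i\le K^{N-1}\prod_i\E Y_i$. The same bound holds if $Y_i$ is a function of $X_{v_i}$ for distinct nodes $v_1,\dots,v_N$.
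\end{lemma}
\begin{proof}
If $N\ge2$, one of the pieces has the form $T_v$. Definition~\ref{DefCuts} extends from indicators to nonnegative variables, so the factor of this piece splits off at the cost $K$. We merge the piece with its neighbor and use induction. For the second claim let $v_1$ have minimal depth and delete the edges above $v_2,\dots,v_N$. Each of the $N$ resulting pieces contains one of the nodes.
\end{proof}

In this section a \emph{sum} is a variable $S=\sum_{v\in\Lambda}Z_v$, where $\Lambda\subseteq V$ is finite and each $Z_v$ is a bounded centered function of $X_v$.

\begin{theorem}[Bernstein inequality]\label{Bernstein}
There is a number $\alpha_0=\alpha_0(A,K)>0$ with the following property. Let $X$ have bounded cuts with constant $K$ and assume one of the conditions
\begin{itemize}
\item[(a)] $\alpha(n)\le\alpha_0$ for some $n\ge1$,
\item[(b)] $\Var S\le D\sum_v\Var Z_v$ for some $D$ and all sums $S$.
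\end{itemize}
Then every sum with $|Z_v|\le b$ and $\sum_v\Var Z_v\le\sigma^2$ satisfies
\begin{equation}\label{EqBernstein}
\p(|S|>\epsilon)\le2\exp\Big\{-\frac{c\,\epsilon^2}{\sigma^2+b\epsilon}\Big\},\qquad\epsilon>0,
\end{equation}
where $c>0$ depends only on $A$, $K$ and $n$ (resp.\ $D$). In particular, \eqref{EqBernstein} holds for all strongly mixing fields with bounded cuts.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Bernstein}]
Fix $\Lambda$. Let $\cS$ be the class of all sums over $\Lambda$ with $|Z_v|\le1$ and $\sum_v\E Z_v^2\le1$. Let $\gamma$ be the least number in $[1,\infty)$ such that $\E e^{|S|/\gamma}\le2$ for all $S\in\cS$. It is finite because $\Lambda$ is finite. The main task is to bound $\gamma$ independently of $\Lambda$. Put $a\coloneqq\sqrt{A+1}$.

\emph{Step 1: cutting the tree.} We claim that a sum with $|Z_v|\le s$ and $\sum_v\E Z_v^2\le\sigma^2$ satisfies
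\begin{equation}\label{EqCut}
\E\exp\{|S|/(a\gamma s)\}\le(2K)^{1+\sigma^2/s^2}.
\end{equation}
Give $v\in\Lambda$ the weight $\E Z_v^2\le s^2$ and all other nodes the weight zero. As long as possible, choose a deepest node whose remaining subtree weighs more than $s^2$, and detach that subtree. This partitions $V$ into at most $1+\sigma^2/s^2$ connected pieces, each of weight at most $(A+1)s^2$. The sum over a piece, divided by $as$, belongs to $\cS$. Lemma~\ref{Product} gives \eqref{EqCut}.

\emph{Step 2: a higher exponential moment.} There is $C_1=C_1(A,K)\ge1$ with
\begin{equation}\label{EqHigher}
\E e^{4|S|/\gamma}\le C_1\quad\text{for all }S\in\cS .
\end{equation}
Indeed, let $\delta\coloneqq1/(16a)$ and let $S'$ be the sum of the centered versions of $Z_v\mathbf 1\{|Z_v|\le\delta\}$. By \eqref{EqCut} with $s=2\delta$ we have $\E e^{8|S'|/\gamma}\le(2K)^{1+64a^2}$. Moreover $|S-S'|\le(1+\sum_vZ_v^2)/\delta$. For $t>0$, expanding the product and using Lemma~\ref{Product} gives
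\[
\E\exp\Big\{t\sum_vZ_v^2\Big\}\le\E\prod_v\big(1+(e^t-1)Z_v^2\big)\le\exp\{K(e^t-1)\}.
\]
As $\gamma\ge1$, the choice $t=8/\delta$ bounds $\E e^{8|S-S'|/\gamma}$. The Cauchy--Schwarz inequality yields \eqref{EqHigher}.

\emph{Step 3: the variance.} Assume (a). We use the random splitting device of \cite{Bradley92}. Let $S\in\cS$ and $M\coloneqq nA^{2n}$, and let $S_\beta$ be the part of $S$ in a bag $\beta$ of Lemma~\ref{Bags}. Then $\sum_\beta\E S_\beta^2\le M$. The bags of even depth are at mutual distance more than $n$. If we attach independent random signs to their sums, the signed total has second moment at most $M$. Hence they can be divided into two groups whose sums $S_1,S_2\in\cS$ satisfy $\E(S_1-S_2)^2\le M$. The definition of $\gamma$ gives $\norm{S_i}_4\le3\gamma$. By Proposition~\ref{Davydov},
\[
\E(S_1+S_2)^2=\E(S_1-S_2)^2+4\Cov(S_1,S_2)\le M+360\,\alpha_0^{1/2}\gamma^2 .
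\]
The bags of odd depth are treated alike, so
\begin{equation}\label{EqVar}
\norm S_2\le2\sqrt M+38\,\alpha_0^{1/4}\gamma\quad\text{for all } S\in\cS.
\end{equation}
Under (b), \eqref{EqVar} holds with $M\coloneqq\max(D,1)$.

\emph{Step 4: the bound on $\gamma$.} Define $\alpha_0$ by $38\,\alpha_0^{1/4}=1/(4\sqrt{C_1})$. Suppose that $\gamma\ge8\sqrt{MC_1}$. For $S\in\cS$ the variable $Y\coloneqq|S|/\gamma$ then has $\norm Y_2\le1/(2\sqrt{C_1})$, and \eqref{EqHigher} gives
\[
\E e^{2Y}\le1+2\,\E[Ye^{2Y}]\le1+2\norm Y_2\sqrt{C_1}\le2 .
\]
So $\gamma/2\ge1$ has the defining property of $\gamma$, a contradiction. Thus $\gamma<8\sqrt{MC_1}$.

Finally, we apply Markov's inequality to \eqref{EqCut} with $s\coloneqq b+2a\gamma\log(2K)\sigma^2/\epsilon$. This gives
\[
\p(|S|>\epsilon)\le2K\exp\{-\epsilon/(2a\gamma s)\}.
\]
An upper bound for a probability remains valid when raised to the power $1/\log_2(2K)\le1$. This turns the prefactor into $2$ and proves \eqref{EqBernstein}.
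\end{proof}

\section{Strong mixing and concentration for Markov chains on trees}\label{SecMarkov}

In this section, except in its last corollary, $X$ is a Markov chain with bounded densities. For a proper descendant $w$ of $v$, the operator $P_{vw}$ then has a density $q_{vw}\le K$ with respect to $\pi_w$. Constants $C$ may depend on the chain and on fixed parameters, but not on the nodes and states under consideration.

Three lemmas prepare the main theorem. For $v\ne o$ let $\nu_{v,k}$ be the law of $X_{L_k(v)}$ and put
\[
h_{v,k}(x,\xi)\coloneqq\E[\,q_v(x,X_v)\mid X_{L_k(v)}=\xi\,],\qquad u_{v,k}(\xi)\coloneqq\norm{h_{v,k}(\cdot,\xi)-1}_{L^2(\pi_{v^-})}.
\]
Then $h_{v,k}(x,\cdot)$ is the $\nu_{v,k}$-density of $X_{L_k(v)}$ given $X_{v^-}=x$. The function $h_{v,k}$ takes values in $[0,K]$ and integrates to one in each variable. Hence $u_{v,k}\le\sqrt K$. The first lemma linearizes the recursion for these likelihood ratios, in the spirit of \cite{JM}. We shall need it for all moments.

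\begin{lemma}\label{Moments}
Let $\tau_k\to0$ and $r<\theta<1$. For each $p\ge2$ there is $C$ such that for all $k$
\[
s_k\coloneqq\sup_{v\ne o}\norm{u_{v,k}}_{L^p(\nu_{v,k})}\le C\theta^k .
\]
\end{lemma}
\begin{proof}
We have $\int u_{v,k}^2\,d\nu_{v,k}\le2K\tau_{k+1}$ and $u_{v,k}\le\sqrt K$. So $s_k\to0$.

Fix $m\ge1$ and a node $v$ with parent $a$. Below, $w$ and $w'$ run through $L_m(v)$. We write the values of $X_{L_{m+k}(v)}$ as $\xi=(\xi_w)$, where $\xi_w$ belongs to $L_k(w)$. Put $Q\coloneqq\bigotimes_w\nu_{w,k}$, $\eta_w\coloneqq h_{w,k}(\cdot,\xi_w)-1$ and $u_w\coloneqq u_{w,k}(\xi_w)$. Given $X_a=x$, the $Q$-density of $X_{L_{m+k}(v)}$ at the point $\xi$ is
\[
N(x,\xi)=\E\Big[\prod_w\big(1+\eta_w(X_{w^-})\big)\,\Big|\,X_a=x\Big].
\]
We expand the product. In each term with at least two factors we keep two and bound the others by $K$. The Cauchy--Schwarz inequality and $q_{aw^-}\le K$ then give
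\[
\Big|N(\cdot,\xi)-1-\sum_wP_{aw^-}\eta_w\Big|\le R\coloneqq C_m\sum_{w\ne w'}u_wu_{w'} ,
\]
with $C_m$ depending only on $A,K,m$. The function $z\coloneqq\int N(x,\cdot)\,\pi_a(dx)$ is the $Q$-density of $\nu_{v,m+k}$. The linear terms have $\pi_a$-integral zero, so $|z-1|\le R$. On $\{z>0\}$ we have $h\coloneqq h_{v,m+k}=N/z$, that is,
\[
h-1=(N-z)+(1-z)(h-1).
\]
With $G\coloneqq\norm{\sum_wP_{aw^-}\eta_w}_{L^2(\pi_a)}$ it follows that $u_{v,m+k}\le G+(2+\sqrt K)R$. If $R\le1$, then $z\le2$. If $R>1$, then $z^{1/p}u_{v,m+k}\le2\sqrt KR$. In both cases
\[
z^{1/p}\,u_{v,m+k}\le2G+(4+2\sqrt K)R .
\]
We take norms in $L^p(Q)$. Under $Q$ the $\eta_w$ are independent and centered. Thus $\norm{u_wu_{w'}}_{L^p(Q)}\le s_k^2$ for $w\ne w'$. Since $\sum_w\rho_{aw^-}^2\le Ae_m$, Proposition~\ref{Standard}(a) bounds the norm of $G$, and we obtain
\[
s_{m+k}\le2c_p\sqrt{Ae_m}\;s_k+C_m's_k^2 .
\]
As $\theta>r$, we can fix $m$ with $2c_p\sqrt{Ae_m}\le\theta^m/2$. Because $s_k\to0$, we get $s_{m+k}\le\theta^ms_k$ for all large $k$.
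\end{proof}

For $\Phi(t)=t^2$ or $\Phi(t)=t\log t$ we put $H(f\mid\cG)\coloneqq\E[\Phi(f)\mid\cG]-\Phi(\E[f\mid\cG])$, and we write $H(f)$ if $\cG$ is trivial. So $H$ is the variance or the entropy $\Ent$. In the second case $f\ge0$ is understood. In the next lemma a prime refers to the law of $X_{T_v}$ given $X_{v^-}=x$, or to the unconditional law if $v=o$.

\begin{lemma}\label{Local}
Let $\tau_k\to0$ and $r<\theta<1$. There are $C$ and $k_0$ such that the following holds for all $v$, almost all $x$ and all $k\ge1$, where $\xi\coloneqq X_{L_k(v)}$.
\begin{itemize}
\item[(a)] $\Var'(\E'[F\mid X_v])\le C\theta^{2k}\Var'F$ for all bounded functions $F$ of $\xi$.
\item[(b)] If $k\ge k_0$, all bounded functions $F$ of $X_{B_{k+1}(v)}$ satisfy
\[
H'(\E'[F\mid X_v])\le2\,\E'H'(F\mid\xi)+\frac{H'(F)}{4k}
\]
for $H=\Var$ and, if the chain is regular, also for $H=\Ent$.
\end{itemize}
\end{lemma}
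\begin{proof}
Let $\mu\coloneqq P_v(x,\cdot)\le K\pi_v$. Let $w$ run through the children of $v$ and put $Q\coloneqq\bigotimes_w\nu_{w,k-1}$. Given $X_v=y$, the $Q$-density of $\xi$ is $N(y,\xi)\coloneqq\prod_wh_{w,k-1}(y,\xi_w)\le K^A$. Under $\p'$ it is $z\coloneqq\int N(y,\cdot)\,\mu(dy)\le K^A$. We have
\[
|z-1|\le\omega\coloneqq\norm{N(\cdot,\xi)-1}_{L^2(\mu)}\le K^A\sum_wu_{w,k-1}.
\]
By Lemma~\ref{Moments}, $\norm\omega_{L^p(Q)}\le C_p\theta^k$ for each $p\ge2$.

(a) Let $\phi$ be centered with norm one in $L^2(\mu)$. Then $\E'[\phi(X_v)\mid\xi]=z^{-1}\int\phi\,(N-1)\,d\mu$. If $\omega\le1/2$, this gives $z\,\E'[\phi(X_v)\mid\xi]^2\le2\omega^2$. If $\omega>1/2$, Jensen's inequality bounds the same expression by $\int\phi^2N\,d\mu\le K^A\le4K^A\omega^2$. We integrate with respect to $Q$. It follows that the squared maximal correlation of $X_v$ and $\xi$ under $\p'$ is at most $C\theta^{2k}$, which is (a).

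(b) Put $F_1\coloneqq\E'[F\mid\xi]$, $G\coloneqq\E'[F\mid X_v]$ and $G_1\coloneqq\E'[F_1\mid X_v]$. By (a),
\[
\Var'G\le2\Var'(G-G_1)+2\Var'G_1\le2\,\E'(F-F_1)^2+2C\theta^{2k}\Var'F .
\]
This settles the variance. For the entropy we may assume that $\E'F=1$ and that $F$ is bounded away from zero. Jensen's inequality, applied to each of the two terms, gives
\begin{equation}\label{EqEnt}
\Ent'G=2\,\E'\Big[G\log\frac G{G_1}\Big]+\E'\Big[G\log\frac{G_1^2}G\Big]
\le2\,\E'\Big[F\log\frac F{F_1}\Big]+\log\E'G_1^2 .
\end{equation}
The first term on the right is $2\,\E'\Ent'(F\mid\xi)$. The second is at most $\Var'G_1$, which we now estimate.

The function $g\coloneqq N/z$ is the $\mu$-density of $X_v$ given $X_{v^-}=x$ and $\xi$. Regularity gives $g\le K$. So $U\coloneqq\norm{g(\cdot,\xi)-1}_{L^2(\mu)}\le\sqrt K$. If $\omega\le1/2$, then $U\le2\omega$. Hence $U\le2\sqrt K\omega$ in all cases, and $\E'U^p\le C_p'\theta^{pk}$. Let $t\coloneqq32k$ and fix $p\ge2$ with $\theta^p<e^{-32K}$. For all large $k$,
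\[
\E'e^{tU^2}\le e^{1/2}+e^{tK}\,\p'\big(U^2>1/(2t)\big)\le e^{1/2}+C_p'(64k)^{p/2}\big(e^{32K}\theta^p\big)^k\le e .
\]
By Proposition~\ref{Standard}(b) we get $\E'[F_1U^2]\le(\Ent'F_1+1)/t$ and $\E'U^2\le1/t$.

We finish with a weighted Pinsker argument as in \cite{BV}. For fixed $y$ we have $G_1(y)-1=\E'[(F_1-1)(g(y,\xi)-1)]$. Moreover $\E'(\sqrt{F_1}-1)^2\le\min(2,\Ent'F_1)$. The inequalities of Minkowski and Cauchy--Schwarz give
\[
\Var'G_1\le\big(\E'[\,|F_1-1|\,U]\big)^2\le2\,\E'(\sqrt{F_1}-1)^2\;\E'[(F_1+1)U^2]\le\frac{8\Ent'F_1}t\le\frac{\Ent'F}{4k}.
\]
Together with \eqref{EqEnt} this proves (b).
\end{proof}

We enumerate $V$ generation by generation. Let $U_v$ be the set of nodes which precede $v$ and let $U_{v,k}\coloneqq U_v\cup B_{k+1}(v)$, so that $U_{v,0}=U_v\cup\{v\}$. These sets are finite and ancestral. For a bounded local $f$ we put
\[
f_U\coloneqq\E[f\mid\cF(U)],\qquad a_v(f)\coloneqq\E H(f_{U_{v,0}}\mid\cF(U_v)).
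\]
Only finitely many $a_v(f)$ are nonzero, and their sum telescopes to $H(f)$.

\begin{lemma}\label{Martingale}
For all $v$ and $k\ge1$,
\begin{align}
\E H(f_{U_{v,k}}\mid\cF(U_v))&\le\sum_{w\in B_{k+1}(v)}a_w(f),\label{EqM1}\\
\E H(f_{U_{v,k}}\mid\cF(U_v\cup L_k(v)))&\le\E H(f\mid\cF(V\setminus B_k(v))).\label{EqM2}
\end{align}
\end{lemma}
\begin{proof}
We have $\E H(Y\mid\cG)=\E\Psi(Y,\E[Y\mid\cG])$, where $\Psi(s,t)=(s-t)^2$ or $\Psi(s,t)=s\log(s/t)-s+t$. Both functions are jointly convex. So $\E\Psi$ does not increase if both arguments are conditioned on $\cF(U)$, where $U\coloneqq U_{v,k}$.

If $U'$ is finite and ancestral, then $X_U$ and $X_{U'}$ are conditionally independent given $X_{U\cap U'}$. Hence $(f_{U'})_U=f_{U\cap U'}$. Therefore
\[
a_w(f)\ge\E\Phi(f_{U\cap U_{w,0}})-\E\Phi(f_{U\cap U_w}).
\]
The sum of the right-hand sides over $w\in B_{k+1}(v)$ telescopes to the left-hand side of \eqref{EqM1}.

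Let $B\coloneqq B_k(v)$. The set $U\setminus B=U_v\cup L_k(v)$ contains all outer neighbors of $B$. Hence $(f_{V\setminus B})_U=f_{U\setminus B}$, and \eqref{EqM2} follows by conditioning the pair $(f,f_{V\setminus B})$ on $\cF(U)$.
\end{proof}

We can now characterize strong mixing.

\begin{theorem}[The strong mixing threshold]\label{Threshold}
Let $X$ be a Markov chain with bounded densities on a tree of bounded degree. The following are equivalent.
\begin{itemize}
\item[(1)] $X$ is strongly mixing.
\item[(2)] $X$ is uniformly non-reconstructible and $r<1$.
\item[(3)] There are $k$ and $C$ such that $\Var f\le C\sum_v\E\Var(f\mid\cF(V\setminus B_k(v)))$ for all bounded local $f$.
\end{itemize}
If they hold, then
\begin{equation}\label{EqRate}
\lim_{n\to\infty}\alpha(n)^{1/n}=\lim_{n\to\infty}\rho(n)^{1/n}=r .
\end{equation}
If the chain is regular, they are also equivalent to the following.
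\begin{itemize}
\item[(4)] There is $k$ such that $\Ent f\le4\sum_v\E\Ent(f\mid\cF(V\setminus B_k(v)))$ for all bounded local $f\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Threshold}]
(1) $\Rightarrow$ (2). Fix $v$, a state $x$ of $X_v$ and a child $v'$ of $v$. Put $g\coloneqq q_{v'}(x,X_{v'})$, so that $0\le g\le K$ and $\E g=1$. For $F\in\cF(L_k(v'))$, Proposition~\ref{Davydov} gives
\[
|\p(F\mid X_v=x)-\p(F)|=|\Cov(g,\mathbf 1_F)|\le10K\alpha(k).
\]
The subtrees of the children are independent given $X_v$. So the law of $X_{L_{k+1}(v)}$ given $X_v=x$ is within $10AK\alpha(k)$ of a product law which does not depend on $x$. Thus $\tau_{k+1}\le20AK\alpha(k)\to0$.

Next, for $w\in L_{n+1}(v')$ let $f_w\coloneqq q_{vw}(x,X_w)-1=\E[g-1\mid X_w]$, and put $\Theta^2\coloneqq\sum_w\E f_w^2$. Define
\[
Z_u\coloneqq\sum_{w\in L_1(u)}\E[f_w\mid X_u]\quad\text{for }u\in L_n(v'),\qquad S\coloneqq\sum_uZ_u .
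\]
The Markov property gives $\Cov(g,S)=\sum_w\Cov(g,f_w)=\Theta^2$. Since $q_w\le K$, we have $\norm{\E[f_w\mid X_{w^-}]}_\infty\le\sqrt K\norm{f_w}_2$, so $\sum_u\norm{Z_u}_\infty^2\le AK\Theta^2$. Theorem~\ref{Bernstein} with $b=\sigma=\sqrt{AK}\,\Theta$ shows that $\norm S_p\le C_p\Theta$ for every $p\in[2,\infty)$. By Proposition~\ref{Davydov},
\[
\Theta^2\le10K\,\alpha(n)^{1-1/p}\,C_p\Theta .
\]
We divide by $\Theta$, square, integrate over $x$ and sum over $v'$. Since $\rho_{vw}^2\le\iint(q_{vw}-1)^2\,d\pi_v\,d\pi_w$, the result is
\begin{equation}\label{EqLower}
r^{2(n+2)}\le e_{n+2}\le C_p'\,\alpha(n)^{2-2/p}.
\end{equation}
Hence $r<1$. Letting first $n$ and then $p$ tend to infinity, we also get $\liminf\alpha(n)^{1/n}\ge r$.

\smallskip
(2) $\Rightarrow$ (1) and \eqref{EqRate}. Let $r<\theta<1$ and $H=\Var$. Let $f$ be a bounded function of $X_I$, where $I$ is finite. Suppose that $d(v,I)\ge k\ge1$. Then the right-hand side of \eqref{EqM2} vanishes, so $f_{U_{v,k}}$ depends only on $X_{U_v}$ and $X_{L_k(v)}$. Given $\cF(U_v)$, the law of $X_{T_v}$ is the law $\p'$ of Lemma~\ref{Local}. Part (a) of that lemma and \eqref{EqM1} give
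\[
a_v(f)\le C\theta^{2k}\sum_{w\in B_{k+1}(v)}a_w(f).
\]
Each $w$ lies in at most $k+1$ of these blocks. Therefore
\begin{equation}\label{EqFar}
\sum_{v:\,d(v,I)\ge k}a_v(f)\le C(k+1)\,\theta^{2k}\Var f .
\end{equation}
With $C\ge1$ this is also true for $k=0$.

Now let $g$ be a bounded function of $X_J$, where $J$ is finite and $d(I,J)\ge n$. Martingale differences are orthogonal, so $|\Cov(f,g)|\le\sum_v\sqrt{a_v(f)a_v(g)}$. We group the nodes by the value $k$ of $\min(d(v,I),n)$. In group $k$ we have $d(v,I)\ge k$ and $d(v,J)\ge n-k$. The Cauchy--Schwarz inequality and \eqref{EqFar}, applied in each group, yield
\[
4\alpha(n)\le\rho(n)\le C(n+1)^2\theta^n .
\]
This proves (1). As $\theta\in(r,1)$ is arbitrary, \eqref{EqRate} follows with the lower bound from \eqref{EqLower}.

\smallskip
(2) $\Rightarrow$ (3), and (2) $\Rightarrow$ (4) for regular chains. Let $k\ge k_0$. We apply Lemma~\ref{Local}(b) to $f_{U_{v,k}}$ conditionally on $\cF(U_v)$ and use Lemma~\ref{Martingale}. This gives
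\[
a_v(f)\le2\,\E H(f\mid\cF(V\setminus B_k(v)))+\frac1{4k}\sum_{w\in B_{k+1}(v)}a_w(f).
\]
Summed over $v$, the left-hand side is $H(f)$ and the last term is at most $\frac{k+1}{4k}H(f)\le H(f)/2$. Both inequalities follow with the constant $4$.

\smallskip
(4) $\Rightarrow$ (3). Apply (4) to $1+tf$, divide by $t^2$ and let $t\to0$.

\smallskip
(3) $\Rightarrow$ (1). We use the proof of the detectability lemma by \cite{AAV}, compare \cite{KL}. Let $\Pi_v$ be the conditional expectation given $\cF(V\setminus B_k(v))$. Write $v\sim w$ if $d(B_k(v),B_k(w))\le1$. Each node is related to at most $\Delta=\Delta(A,k)$ nodes. By the Markov property, $\Pi_v$ preserves local functions, and $\Pi_v$ and $\Pi_w$ commute unless $v\sim w$.

Let $I,J$ be finite with $d(I,J)\ge2k$ and let $f,g$ be bounded centered functions of $X_I$ and $X_J$. Let $v_1,\dots,v_m$ be the nodes whose blocks meet $I$. Put $f_0\coloneqq f$ and $f_j\coloneqq\Pi_{v_j}f_{j-1}$. None of these blocks meets $J$, so $\E[fg]=\E[f_mg]$.

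For each $v$, the sequence $\norm{(1-\Pi_v)f_j}_2$ vanishes at some index: at $j=i$ if $v=v_i$, and at $j=0$ otherwise. It does not increase at step $j$ unless $v_j\sim v$, and then it increases by at most $\norm{f_j-f_{j-1}}_2$. By (3),
\[
\norm{f_m}_2^2\le C\sum_v\Big(\sum_{j:\,v_j\sim v}\norm{f_j-f_{j-1}}_2\Big)^2\le C\Delta^2\sum_j\norm{f_j-f_{j-1}}_2^2=C\Delta^2\big(\norm f_2^2-\norm{f_m}_2^2\big).
\]
Hence $\rho(2k)^2\le C\Delta^2/(1+C\Delta^2)<1$. It remains to note that
\begin{equation}\label{EqSub}
\rho(m+n)\le\rho(m)\rho(n)\quad\text{for all }m,n\ge1 .
\end{equation}
Indeed, if $d(I,J)\ge m+n$, then $U\coloneqq\{v:d(v,I)=m\}$ separates $I$ from $J$ and $d(U,J)\ge n$. So $\E[fg]=\E[f_Ug_U]\le\rho(m)\rho(n)\norm f_2\norm g_2$.
\end{proof}

For stationary chains the theorem becomes a dichotomy.

\begin{corollary}[Stationary chains]\label{Dichotomy}
Let every node have exactly $A\ge2$ children. Let all kernels equal one irreducible and aperiodic matrix $P$ on a finite set with at least two states, and let $X_o$ have the stationary law. Let $\lambda$ be the largest modulus of an eigenvalue of $P$ other than $1$.
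\begin{itemize}
\item[(a)] If $X$ is non-reconstructible and $A\lambda^2<1$, then $\alpha(n)^{1/n}\to\sqrt A\lambda$, and $\alpha(n)\ge(\sqrt A\lambda)^n/(2\pi)$ for all $n\ge1$.
\item[(b)] In all other cases $\alpha(n)=1/4$ for all $n\ge1$.
\item[(c)] Inequality \eqref{EqBernstein} holds for all sums, with some $c>0$, if and only if $A\lambda^2<1$.
\end{itemize}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{Dichotomy}]
The spectral radius formula gives $r=\sqrt A\lambda$. We show that $\alpha(n)\ge\arcsin(\rho(n))/(2\pi)$ by the argument of \cite{Bradley93}. Let $I,J$ be finite with $d(I,J)\ge n$, and let $f(X_I)$ and $g(X_J)$ be standardized with correlation $\varrho$. Choose $N$ nodes of one generation. Below each of them choose a descendant $m$ generations further down, and copy $(I,J,f,g)$ into its subtree. For $m\ge n$ all copies of $I$ are at distance at least $n$ from all copies of $J$. As $m\to\infty$, the $N$ copies of $(f,g)$ converge in total variation to independent ones. We then let $N\to\infty$ and consider the events that the sum of the copies of $f$, resp.\ of $g$, is positive. The central limit theorem and the Gaussian quadrant formula give $\alpha(n)\ge\arcsin(\varrho)/(2\pi)$.

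In case (a), \eqref{EqRate} and \eqref{EqSub} imply $\rho(n)\ge r^n$. In case (b) the chain is not strongly mixing, so \eqref{EqSub} forces $\rho(n)=1$ for all $n$. This proves (a) and (b).

For (c), let $S=\sum_w Z_w$ be a sum. Its martingale differences are $F_v-\E[F_v\mid X_{v^-}]$, and $F_o$ at the root, where $F_v\coloneqq\E[\sum_{w\in T_v}Z_w\mid X_v]$. We have $\norm{F_v}_2\le\sum_{j\ge0}(e_j\sum_{w\in L_j(v)}\E Z_w^2)^{1/2}$. By Minkowski's inequality,
\[
\Var S\le\sum_v\norm{F_v}_2^2\le\Big(\sum_{j\ge0}\sqrt{e_j}\Big)^2\sum_w\Var Z_w .
\]
So Theorem~\ref{Bernstein}(b) applies if $r<1$. Conversely, let $\phi$ be a complex eigenfunction with $\E|\phi(X_o)|^2=1$ for an eigenvalue of modulus $\lambda$. It is centered. Put $y_L\coloneqq A^{-L}\,\E|\sum_{w\in L_L(o)}\phi(X_w)|^2$. Conditioning on generation $L-1$ gives $y_L=r^2y_{L-1}+1-\lambda^2$. If $r\ge1$, then $y_L\to\infty$. This contradicts \eqref{EqBernstein} for the real or the imaginary part of $\phi$.
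\end{proof}

The symmetric two-state chain is non-reconstructible if and only if $A\lambda^2\le1$, see \cite{BRZ}. It is therefore strongly mixing exactly for $A\lambda^2<1$. At the critical value it is non-reconstructible, and yet $\alpha\equiv1/4$. For Potts chains with at least five states, \cite{Sly} proves reconstruction for some parameters with $A\lambda^2<1$, and there $\alpha\equiv1/4$ as well. So pair correlations determine the exponent of a mixing chain, but $r<1$ alone does not make a chain mixing.

We turn to nonlinear statistics.

\begin{theorem}[Concentration inequalities]\label{Concentration}
Let $X$ be a regular and strongly mixing Markov chain on a tree of bounded degree. There is $c>0$ such that the following holds for all finite $\Lambda\subseteq V$ and all $\epsilon>0$.
\begin{itemize}
\item[(a)] Let $Y$ be a measurable function of $X_\Lambda$ which changes by at most $b_v$ when the coordinate $v$ is changed. Then
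\[
\p(|Y-\E Y|>\epsilon)\le2\exp\Big\{-\frac{c\,\epsilon^2}{\sum_vb_v^2}\Big\}.
\]
\item[(b)] Let $f=(f_v)_{v\in\Lambda}$ run through a countable class of families of measurable functions with $|f_v|\le b$. Put $Y\coloneqq\sup_f\sum_vf_v(X_v)$ and $W\coloneqq\sup_f\sum_vf_v(X_v)^2$. Then
\[
\p(|Y-\E Y|>\epsilon)\le2\exp\Big\{-\frac{c\,\epsilon^2}{\E W+b\epsilon}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Concentration}]
We apply the entropy method, see \cite{BLM}, to blocks. Take $k$ from Theorem~\ref{Threshold}(4) and let $M\coloneqq kA^k$, a bound on the size of a block. Let $X^v$ arise from $X$ by resampling $B_k(v)$ from its conditional law given the other coordinates. For a bounded local $Y$ put
\[
Y^v\coloneqq Y(X^v),\qquad\Gamma(Y)\coloneqq\sum_v\E[(Y-Y^v)_+^2\mid X].
\]
By Jensen's inequality, the conditional entropy of $e^{tY}$ is at most the conditional covariance of $tY$ and $e^{tY}$. Since $(X,X^v)$ is exchangeable, the mean of this covariance is $\E[t(Y-Y^v)_+(e^{tY}-e^{tY^v})]$. If $|Y-Y^v|\le\beta$ for all $v$, the mean value theorem gives
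\begin{equation}\label{EqLSI}
\Ent e^{tY}\le4t^2e^{\beta\max(-t,0)}\,\E[\Gamma(Y)e^{tY}],\qquad t\in\mathbb R .
\end{equation}

(a) Here $\Gamma(\pm Y)\le Mk\sum_vb_v^2$. The claim follows from \eqref{EqLSI} for $t>0$, Proposition~\ref{Standard}(c) and Markov's inequality.

(b) We may assume that $b=1$ and, by approximation, that the class is finite. Let $f$ attain the supremum in $Y$ at $X$. Then
\[
(Y-Y^v)_+^2\le2M\sum_{w\in B_k(v)\cap\Lambda}\big(f_w(X_w)^2+f_w(X_w^v)^2\big).
\]
By regularity, for $w\in B_k(v)$ the law of $X^v_w$ given $X$ is at most $K^2\pi_w$. Also $\sum_w\int f_w^2\,d\pi_w\le\E W$ for each $f$ in the class. Hence
\[
\Gamma(Y)\le2Mk(W+K^2\E W).
\]
If instead $f$ attains the supremum in $W$, then $(W-W^v)_+\le\sum_{w\in B_k(v)\cap\Lambda}f_w(X_w)^2\le M$. So $\Gamma(W)\le MkW$.

Let $\psi(t)\coloneqq\log\E e^{tW}$. For $t>0$, \eqref{EqLSI} gives $(\psi(t)/t)'\le4Mk\,\psi'(t)$. Integration up to $t_0\coloneqq1/(8Mk)$ yields $\psi(t_0)\le2t_0\E W$. By Proposition~\ref{Standard}(b),
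\[
\E[We^{tY}]\le t_0^{-1}\Ent e^{tY}+2\,\E W\,\E e^{tY}.
\]
We insert this and the bound on $\Gamma(Y)$ into \eqref{EqLSI}, with $\beta=2M$. For $|t|\le t_1=t_1(M,k)$ the entropy on the right is absorbed on the left, and $\Ent e^{tY}\le Ct^2\,\E W\,\E e^{tY}$. Proposition~\ref{Standard}(c), applied to $\pm Y$, gives $\log\E e^{t(Y-\E Y)}\le Ct^2\E W$ for $|t|\le t_1$. Markov's inequality with $|t|=\min(t_1,\epsilon/(2C\E W))$ completes the proof.
\end{proof}

In contrast to Corollary~\ref{Dichotomy}(c), the condition $r<1$ alone does not suffice here. This is shown by a secret sharing chain of the kind used by \cite{MP}. On the ternary tree let $X_v=(a_v,b_v)\in(\mathbb Z/5)^2$ with $X_o$ uniform. The $i$-th child of $v$, $i=1,2,3$, has the first coordinate $a_v+ib_v$ and a fresh uniform second coordinate. This chain is regular. Each $X_v$ is independent of each single grandchild, so $r=0$. Two possible configurations which differ at $v$ differ at two or more children of $v$. Let $Y$ be the largest number of nodes in generation $L$ at which $X$ agrees with a possible configuration having the root value $(0,0)$. Then $Y=3^L$ with probability $1/25$, and $Y\le3^L-2^L$ otherwise. Thus $\Var Y\ge c\,4^L$, while each inequality of the theorem would give $\Var Y=O(3^L)$.

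Finally, we pass to the exponentially growing graphs of \cite{Krebs}. A field on a graph has the \emph{global Markov property} if $X_I$ and $X_J$ are conditionally independent given $X_U$ whenever $U$ separates $I$ from $J$.

\begin{corollary}[Exponentially growing graphs]\label{Graphs}
Let $G$ arise from $T$ by adding edges between nodes at uniformly bounded distance. Let $X$ have the global Markov property on $G$. Assume that for some probability measure $\mu$ and all $v$
\[
K^{-1}\mu\le\p(X_v\in\cdot\mid\cF(V\setminus\{v\}))\le K\mu\quad\text{a.s.}
\]
If $X$ is strongly mixing for the metric of $G$, then its mixing coefficients decay exponentially, and \eqref{EqBernstein} and both inequalities of Theorem~\ref{Concentration} hold.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{Graphs}]
Let $n$ bound the $T$-length of all edges of $G$. Form the bags of Lemma~\ref{Bags} and put $M\coloneqq nA^{2n}$. Each edge of $G$ joins equal or adjacent bags, so the vectors $X_\beta$ form a Markov chain on the tree of bags. By successive conditioning, the law of $X_\beta$ given any variables outside $\beta$ lies between $K^{-M}$ and $K^M$ times $\mu^{\otimes\beta}$. Hence this chain is regular.

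If two nodes lie in bags at distance $j$, their distance in $G$ is between $j$ and $6n(j+1)$. So the chain of bags is strongly mixing, and its exponential rate from \eqref{EqRate} gives an exponential rate for $X$. We apply Theorems~\ref{Bernstein} and~\ref{Concentration} to the chain of bags. Grouping the coordinates multiplies each of $b$, $\sigma^2$, $W$ and $\sum_vb_v^2$ by at most $M$.
\end{proof}

\appendix
\section{Appendix}\label{Appendix}

\begin{proposition}[\cite{Davydov}]\label{Davydov}
Let $\cG,\cH$ be $\sigma$-algebras with $|\p(F\cap F')-\p(F)\p(F')|\le\alpha$ for all $F\in\cG$ and $F'\in\cH$. Let $p,q\in[1,\infty]$ with $1/p+1/q<1$. If $f$ is $\cG$-measurable and $g$ is $\cH$-measurable, then
\[
|\Cov(f,g)|\le10\,\alpha^{1-1/p-1/q}\,\norm f_p\norm g_q .
\]
\end{proposition}

Part (a) below follows from symmetrization and the Khintchine--Kahane inequality, see \cite{LT}. Parts (b) and (c) are the duality formula for the entropy and Herbst's argument, see \cite{BLM}.

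\begin{proposition}\label{Standard}
\leavevmode
\begin{itemize}
\item[(a)] For $p\ge2$ there is $c_p$ such that independent centered variables $Y_i$ with values in a separable Hilbert space satisfy $\norm{\sum_iY_i}_{L^p}\le c_p(\sum_i\norm{Y_i}_{L^p}^2)^{1/2}$.
\item[(b)] For bounded $F\ge0$ and bounded $Y$ we have $\E[FY]\le\Ent F+\E F\cdot\log\E e^Y$.
\item[(c)] Let $Y$ be bounded and $\Ent e^{tY}\le\kappa t^2\,\E e^{tY}$ for $0<t\le t_1$. Then $\log\E e^{t(Y-\E Y)}\le\kappa t^2$ for these $t$.
\end{itemize}
\end{proposition}

\begin{thebibliography}{99}
\small

\bibitem[Anshu et~al.(2016)]{AAV} A.~Anshu, I.~Arad, and T.~Vidick. Simple proof of the detectability lemma and spectral gap amplification. \emph{Physical Review B}, 93:205142, 2016.

\bibitem[Berger et~al.(2005)]{BKMP} N.~Berger, C.~Kenyon, E.~Mossel, and Y.~Peres. Glauber dynamics on trees and hyperbolic graphs. \emph{Probability Theory and Related Fields}, 131:311--340, 2005.

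\bibitem[Bitseki~Penda et~al.(2014)]{BDG} S.~V. Bitseki~Penda, H.~Djellout, and A.~Guillin. Deviation inequalities, moderate deviations and some limit theorems for bifurcating Markov chains with application. \emph{Annals of Applied Probability}, 24:235--291, 2014.

\bibitem[Bitseki~Penda et~al.(2017)]{BHO} S.~V. Bitseki~Penda, M.~Hoffmann, and A.~Olivier. Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli}, 23:3598--3637, 2017.

\bibitem[Blanca et~al.(2023)]{BCSV} A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. The Swendsen--Wang dynamics on trees. \emph{Random Structures \& Algorithms}, 62, 2023.

\bibitem[Bleher et~al.(1995)]{BRZ} P.~M. Bleher, J.~Ruiz, and V.~A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. \emph{Journal of Statistical Physics}, 79:473--482, 1995.

\bibitem[Bolley and Villani(2005)]{BV} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 14:331--352, 2005.

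\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bradley(1992)]{Bradley92} R.~C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. \emph{Journal of Theoretical Probability}, 5:355--373, 1992.

\bibitem[Bradley(1993)]{Bradley93} R.~C. Bradley. Equivalent mixing conditions for random fields. \emph{Annals of Probability}, 21:1921--1926, 1993.

\bibitem[Bradley(2005)]{Bradley05} R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2:107--144, 2005.

\bibitem[Davydov(1968)]{Davydov} Y.~A. Davydov. Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications}, 13:691--696, 1968.

\bibitem[Janson and Mossel(2004)]{JM} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Annals of Probability}, 32:2630--2649, 2004.

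\bibitem[Kastoryano and Lucia(2018)]{KL} M.~J. Kastoryano and A.~Lucia. Divide and conquer method for proving gaps of frustration free Hamiltonians. \emph{Journal of Statistical Mechanics}, 033105, 2018.

\bibitem[Kesten and Stigum(1966)]{KS} H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Annals of Mathematical Statistics}, 37:1463--1481, 1966.

\bibitem[Krebs(2017)]{Krebs} J.~T.~N. Krebs. A Bernstein inequality for exponentially growing graphs. arXiv:1701.04188, 2017.

\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Martinelli et~al.(2004)]{MSW} F.~Martinelli, A.~Sinclair, and D.~Weitz. Glauber dynamics on trees: boundary conditions and mixing time. \emph{Communications in Mathematical Physics}, 250:301--334, 2004.

\bibitem[Merlev\`ede et~al.(2009)]{MPR} F.~Merlev\`ede, M.~Peligrad, and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections}, 5:273--292, 2009.

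\bibitem[Mossel and Peres(2003)]{MP} E.~Mossel and Y.~Peres. Information flow on trees. \emph{Annals of Applied Probability}, 13:817--844, 2003.

\bibitem[Peyre(2010)]{Peyre} R.~Peyre. Tensorizing maximal correlations. arXiv:1004.1602, 2010.

\bibitem[Shriver(2022)]{Shriver} C.~Shriver. Concentration of Markov chains indexed by trees. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 58, 2022.

\bibitem[Sly(2011)]{Sly} A.~Sly. Reconstruction for the Potts model. \emph{Annals of Probability}, 39:1365--1406, 2011.

\bibitem[Sly and Zhang(2017)]{SZ} A.~Sly and Y.~Zhang. The Glauber dynamics of colorings on trees is rapidly mixing throughout the nonreconstruction regime. \emph{Annals of Applied Probability}, 27:2646--2674, 2017.

\bibitem[Talagrand(1996)]{Talagrand} M.~Talagrand. New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126:505--563, 1996.

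\bibitem[Valenzuela-Dom\'inguez et~al.(2017)]{VKF} E.~Valenzuela-Dom\'inguez, J.~T.~N. Krebs, and J.~E. Franke. A Bernstein inequality for spatial lattice processes. arXiv:1702.02023, 2017.

\end{thebibliography}

\end{document}
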